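\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{obs}{Observation}[section]
\newtheorem{cor}{Corollary}[section]

\newcommand{\prob}[1]{\textnormal{$\forall\exists$~SAT$(\Gamma)$-$(#1,2)$}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\MAJ}{\mathrm{MAJ}}
\newcommand{\ol}[1]{\overline{#1}}

\title{Classifying $\forall\exists$ satisfiability problems with literals and constants when existential variables appear at most twice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known hardness results for $\forall\exists$~3-SAT and $\forall\exists$~\textsc{Not-All-Equal 3-SAT} need existential variables that appear at least three times. We ask which types of constraint keep such a problem hard when each existential variable appears at most twice. We answer this for every finite set $\Gamma$ of Boolean relations, applied to literals and constants, and every bound $s$ on the number of appearances of a universal variable. The problem is in P if one of seven explicit conditions holds. Otherwise it is co-NP-hard if all relations in $\Gamma$ are $\Delta$-matroids, and it is NP-complete or $\Pi_2^P$-complete (we determine which) if not. For symmetric relations, the co-NP-hard cases are co-NP-complete. The classifications for $s=1$, $s=2$ and $s\ge3$ are all different. For example, the constraint ``exactly one of three'' is co-NP-complete already for $s=1$, whereas ``not exactly one of three'' is in P for $s\le 2$ and co-NP-complete for $s\ge3$.
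\end{abstract}

\section{Introduction}

An instance of $\forall\exists$~3-SAT asks whether every assignment to the universal variables of a formula extends to a satisfying assignment. This problem stays hard when variables appear very rarely. Haviv et al.~\cite{haviv} proved $\Pi_2^P$-hardness, even of approximation, with two appearances of each universal variable and three of each existential variable. D\"ocker et al.~\cite{docker} proved $\Pi_2^P$-completeness with exactly prescribed numbers of appearances. They also showed that the type of constraint matters: with one appearance of each universal variable and three of each existential variable, $\forall\exists$~3-SAT is NP-complete, while $\forall\exists$~\textsc{Not-All-Equal 3-SAT} is $\Pi_2^P$-complete.

For two appearances of each existential variable, these papers give upper bounds only. In this case $\forall\exists$~3-SAT is in co-NP~\cite{haviv}. The monotone not-all-equal variant is also in co-NP, and it is in P if each universal variable appears once~\cite{docker}. This suggests our question. Once existential variables appear at most twice, which constraints make the problem hard, and how many appearances of the universal variables do they need?

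Two lines of work come close to it. First, without bounds on appearances, Hemaspaandra~\cite{hem} extended Schaefer's dichotomy~\cite{schaefer} to the polynomial hierarchy. The $\forall\exists$ problem is in P for Horn, dual Horn, bijunctive and affine constraints, and is $\Pi_2^P$-complete otherwise. Second, without universal variables, Feder~\cite{feder} showed that, in the presence of constants, two appearances are as hard as arbitrarily many unless all relations are $\Delta$-matroids. The $\Delta$-matroid case generalizes perfect matching. Polynomial-time algorithms are known for several subclasses~\cite{cornuejols,dalmau,feder}, most notably for even and efficiently coverable $\Delta$-matroids by Kazda et al.~\cite{kkr}, but we know of no published algorithm for all $\Delta$-matroids.

We prove a dichotomy between polynomial time and hardness for every finite set $\Gamma$ of Boolean relations and every bound $s$ on the appearances of a universal variable (Theorem~\ref{thm:main}). Throughout, constraints may contain negated variables and constants. The proof does not need an algorithm for all $\Delta$-matroids, because we show that universal variables make every $\Delta$-matroid language co-NP-hard outside a few structured classes. Besides the bijunctive and affine classes, there are five tractable ones. Three are governed by the tuples that the relations \emph{forbid}. For these, the search for a falsifying assignment to the universal variables turns into linear algebra, 2-SAT, or an even $\Delta$-matroid problem. The other two are solved by resolution and by matroid intersection. Table~\ref{tab} shows that ternary relations already behave in six different ways.

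\begin{table}[ht]
\centering
\begin{tabular}{l|ccc}
relations on $x,y,z$ & $s=1$ & $s=2$ & $s\ge3$\\ \hline
$x\vee y\vee z$; not all equal; parity & P & P & P\\
not exactly one & P & P & co-NP\\
$x\vee y\vee z$; at least two & P & co-NP & co-NP\\
exactly one & co-NP & co-NP & co-NP\\
not all equal; $x\vee(y\wedge z)$ & NP & $\Pi_2^P$ & $\Pi_2^P$\\
$x\vee y\vee z$; all equal & $\Pi_2^P$ & $\Pi_2^P$ & $\Pi_2^P$
\end{tabular}
\caption{Examples with literals and constants, where existential variables appear at most twice and universal variables at most $s$ times. Entries other than P denote completeness.}\label{tab}
\end{table}

One upper bound is left open. For general $\Delta$-matroids we prove co-NP-hardness but not membership in co-NP. Membership holds precisely if it holds for the unquantified problem, as it does for symmetric relations.

Section~2 defines the problems, states the classification and provides basic enforcers. Section~3 extracts further enforcers from the relations of a language and proves the lower bounds. Section~4 gives the algorithms.

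\section{Preliminaries}

We write $0$ and $1$ for the truth values. A \emph{relation} $R$ on a finite set $V(R)$ of variables is a set of truth assignments for $V(R)$. We identify a partial assignment $S$ with the set of literals that it makes true, and write $\var(S)$ for its set of variables. The two \emph{constant} assignments for a set $X$ are $0_X$ and $1_X$. Flipping the variables in $Y$ turns an assignment $a$ into $a\oplus Y$. Two partial assignments \emph{clash} on a variable if they give it different values. For partial assignments $C$ and $D$, we obtain $D[C]$ from $D$ by giving each variable in $\var(C)\cap\var(D)$ its value in $C$. Thus $\var(D[C])=\var(D)$.

A partial assignment is \emph{extendable} if some member of $R$ contains it. A \emph{circuit} of $R$ is a minimal partial assignment that is not extendable. So the circuits are the negations of the prime implicates, and $R$ consists of the assignments that contain no circuit. For an extendable $S$, the \emph{pinning} $R/S$ is the relation obtained by substituting the values in $S$. If $C$ is a circuit and $S\subsetneq C$, then $C-S$ is a circuit of $R/S$. For an arbitrary set $L$ of literals, possibly with complementary pairs, the \emph{restriction} $R|L$ consists of the assignments $\beta$ for the variables of $L$ such that $\beta\cap L$ is extendable. For standard facts on matroids, see~\cite{oxley}.

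A \emph{language} $\Gamma$ is a finite set of non-empty relations. A \emph{$\Gamma$-formula} is a conjunction of \emph{constraints}, each obtained from a member of $\Gamma$ by substituting literals or constants for its variables. Appearances are counted with multiplicity and regardless of sign. For fixed $\Gamma$ and $s\in\{1,2,\ldots\}\cup\{\infty\}$, we study the following problem.

\medskip
\noindent \prob{s}\\
\textbf{Input.} A sentence $\forall U\,\exists X\,\varphi$, where $\varphi$ is a $\Gamma$-formula in which each variable in $U$ appears at most $s$ times and each variable in $X$ at most twice.\\
\textbf{Question.} Is the sentence true?

\medskip
\noindent\textbf{Classes of relations.}
A relation is \emph{bijunctive} if it is a conjunction of clauses with at most two literals, and \emph{affine} if it is the solution set of a linear system over GF$(2)$. A relation $R$ is a \emph{$\Delta$-matroid} if, whenever $a,b\in R$ clash on $x$, they clash on some $y$, possibly $y=x$, with $a\oplus\{x,y\}\in R$. We count empty relations in all three classes. Each class is preserved by pinning and by negating variables. We call a relation \emph{thin} if no literal lies in two of its circuits.

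A \emph{code} is a relation in which no two members clash on exactly one variable. (Complements of codes are Feder's co-independent $\Delta$-matroids~\cite{feder}.) We call $R$ \emph{tame} if there are a partition of $V(R)$ into non-empty sets $X_1,\ldots,X_m$, a code $N_i$ on each $X_i$, and a family $\mathcal I$ of subsets of $\{1,\ldots,m\}$, closed under taking subsets, such that
\[
\beta\in R\iff \{i:\beta|_{X_i}\in N_i\}\in\mathcal I .
\]
If $\mathcal I$ can be chosen as the family of independent sets of a matroid, then $R$ is \emph{matroidal}. If $\mathcal I=\{\emptyset\}$, we say that $R$ is \emph{given by forbidding} the codes $N_1,\ldots,N_m$.

Lastly, let $\pi=\{Y_1,\ldots,Y_r\}$ be a partition of the variables of a code $N$ into non-empty parts. The \emph{parity quotient} $N^\pi$ consists of the tuples $(p_1,\ldots,p_r)$ such that \emph{every} assignment with parity $p_i$ on $Y_i$ for all $i$ lies in $N$.

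\begin{obs}\label{ob:quotient}
Each parity quotient of a code $N$ is a code. It is affine if $N$ is affine, and bijunctive if $N$ is bijunctive.
\end{obs}

\noindent Indeed, fixing all but one variable of each part in all possible ways expresses $N^\pi$ as an intersection of relations obtained from $N$ by substituting constants and negating variables. We can now state the classification.

\begin{thm}\label{thm:main}
Let $\Gamma$ be a language and $s\in\{1,2,\ldots\}\cup\{\infty\}$. Then \prob{s} is in {\rm P} if one of the following holds.
\begin{enumerate}[label={\rm(P\arabic*)},noitemsep]
\item Every relation in $\Gamma$ is bijunctive.
\item Every relation in $\Gamma$ is affine.
\item Every relation in $\Gamma$ is thin.
\item Every relation in $\Gamma$ is given by forbidding affine codes.
\item Every relation in $\Gamma$ is given by forbidding bijunctive codes.
\item $s\le2$, and every relation in $\Gamma$ is given by forbidding codes all of whose parity quotients are $\Delta$-matroids.
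\item $s=1$, and every relation in $\Gamma$ is matroidal.
\end{enumerate}
If none of {\rm(P1)--(P7)} holds, then the problem is
\begin{enumerate}[label={\rm(H\arabic*)},noitemsep]
\item {\rm co-NP}-hard if every relation in $\Gamma$ is a $\Delta$-matroid;
\item {\rm NP}-complete if some relation in $\Gamma$ is not a $\Delta$-matroid, $s=1$, and every relation in $\Gamma$ is tame;
\item $\Pi_2^P$-complete in all other cases.
\end{enumerate}
\end{thm}

\noindent\textbf{Enforcers.}
An \emph{$s$-enforcer} is a $\Gamma$-formula whose variables are divided into \emph{terminals}, which appear at most once, existential variables, which appear at most twice, and universal variables, which appear at most $s$ times. Each copy of an enforcer has its own existential and universal variables. An assignment to the universal variables \emph{induces} the relation consisting of those assignments to the terminals for which the formula can be satisfied. We say that $\Gamma$ \emph{defines} $R$ if $R$ is induced by an enforcer without universal variables. A defined relation can be used like a member of $\Gamma$, because substituting its enforcer respects all bounds on appearances. Defined relations are closed under pinning, negating variables and existential quantification.

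Call $\Gamma$ \emph{rich} if it satisfies neither (P1) nor (P2).

\begin{lem}\label{lem:clauses}
A rich language defines every non-empty clause, and every restriction of a relation that it defines.
\end{lem}

\begin{proof}
Let $R$ be a defined relation that is not affine and has as few variables as possible. For each variable $x$, the relation $\exists x\,R$ is affine and non-empty. If it satisfied a non-trivial equation, some variable $y$ would be an affine function of the others on $R$. Since $\exists y\,R$ is affine, $R$ would be affine too. Hence each $\exists x\,R$ contains all assignments, so the complement $N$ of $R$ is a code. It is non-empty and is not a parity class. So there are $a\in N$ and $x\ne y$ with $a\oplus\{x,y\}\notin N$. Pinning all other variables as in $a$ gives a 2-clause.

To define a restriction $Q|L$, first quantify the variables that do not occur in $L$. Then, for each $\ell\in L$ with $\ol\ell\notin L$, rename the variable of $\ell$ in $Q$ so that $\ell$ becomes a new existential literal $\ell'$, and add $(\ol\ell\vee\ell')$.

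A relation $Q$ that is not bijunctive has a circuit $C$ with $|C|\ge3$, and $Q|C$ is a clause with $|C|$ literals. Pinning gives shorter clauses, and the usual chaining of 3-clauses gives longer ones by enforcers of linear size.
\end{proof}

The next lemma adapts Feder's simulation of fanout~\cite{feder}. We use Tovey's theorem~\cite{tovey} that satisfiability of clauses is NP-complete when each variable appears at most three times.

\begin{lem}\label{lem:fan}
Let $\Gamma$ be rich.
\begin{enumerate}[label={\rm(\roman*)},noitemsep]
\item Satisfiability of $\Gamma$-formulas with at most three appearances of each variable is {\rm NP}-hard.
\item If some relation in $\Gamma$ is not a $\Delta$-matroid, then $\Gamma$ defines $z\vee(y_1\wedge\cdots\wedge y_r)$ for every $r$, and two appearances suffice in {\rm(i)}.
\end{enumerate}
\end{lem}

\begin{proof}
Part (i) follows from Lemma~\ref{lem:clauses} and Tovey's theorem. For (ii), choose $R\in\Gamma$ and $a,b,x$ violating the $\Delta$-matroid axiom such that the set $Y$ of variables on which $a$ and $b$ clash is as small as possible. Then $|Y|\ge3$. Pin the variables outside $Y$ as in $a$, and negate variables so that $a$ and $b$ become $0_Y$ and $1_Y$. By minimality, $1_Y$ is the only member with $x=1$. So the restriction to $\{x,\ol y_1,\ol y_2\}$, for distinct $y_1,y_2\in Y-\{x\}$, is $\ol x\vee(y_1\wedge y_2)$. Negation and chaining give the stated relations.

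If a variable appears three times in a set of clauses, one of its literals $\ell$ appears at least twice. Replace two such appearances with new variables $y_1,y_2$ and add $\ell\vee(\ol y_1\wedge\ol y_2)$. After $y_1$ and $y_2$ are existentially quantified, the result is equivalent to the original formula, and each of the three variables appears twice.
\end{proof}

\section{Hardness of \prob{s}}

\subsection{Enforcers from circuits}

Our reductions for $\Delta$-matroids use three kinds of relation. The ternary relation $\MAJ$ says that at least two of its variables are true. For $k\ge2$, let
\begin{align*}
E_k(x_1,\ldots,x_k,z)&=(x_1\vee\cdots\vee x_k\vee z)\wedge(\ol x_1\vee\cdots\vee\ol x_k\vee z),\\
W_k(x_1,\ldots,x_k,z)&=(x_1\vee\cdots\vee x_k)\wedge(\ol x_1\vee\cdots\vee\ol x_k\vee z).
\end{align*}
We show that a language which fails to define these is highly structured. The first lemma is known from Bouchet's theory of multimatroids~\cite{bouchet}. We include its short proof.

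\begin{lem}\label{lem:delta}
Let $R$ be a non-empty $\Delta$-matroid.
\begin{enumerate}[label={\rm(\roman*)},noitemsep]
\item For each partial assignment $T$, the extendable subsets of $T$ are the independent sets of a matroid $M(T)$.
\item No two circuits clash on exactly one variable.
\end{enumerate}
\end{lem}

\begin{proof}
For (i), it suffices to show that, for each $T$, every maximal extendable $I\subseteq T$ has maximum size. Among the extendable subsets of $T$ of maximum size, choose $J$ with $|I\cap J|$ largest. Let $a\supseteq I$ and $b\supseteq J$ be members of $R$. Suppose that $\ell\in I-J$. Then $\ell\notin b$. The exchange axiom gives $b'\in R$ that contains $\ell$ and $a\cap b$, and misses at most one literal of $J$. Now $b'\cap T$ contradicts the choice of $J$. Hence $I\subseteq J$, and so $I=J$.

For (ii), suppose that the circuits $A\cup\{x\}$ and $B\cup\{\ol x\}$ clash only on $x$, where $x\notin\var(A)\cup\var(B)$. Let $I$ be a basis of $M(A\cup B)$. Then $I$ spans $x$ in $M(A\cup B\cup\{x\})$ and spans $\ol x$ in $M(A\cup B\cup\{\ol x\})$. So $I$ is extendable but neither $I\cup\{x\}$ nor $I\cup\{\ol x\}$ is, a contradiction.
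\end{proof}

\begin{lem}\label{lem:E}
Let $\Gamma$ be a rich language of $\Delta$-matroids that does not define $\MAJ$.
\begin{enumerate}[label={\rm(\roman*)},noitemsep]
\item In every pinning of a member of $\Gamma$, any two distinct circuits with a common literal clash on some variable.
\item If some member of $\Gamma$ is not thin, then $\Gamma$ defines $E_k$ for some $k\ge2$.
\end{enumerate}
\end{lem}

\begin{proof}
Suppose that the circuits $C$ and $D$ of a pinning $R$ contradict (i). Then $M=M(C\cup D)$ is connected and has corank at least two. Its dual is connected and has rank at least two, so it has a circuit with at least three elements and hence a $U_{2,3}$-minor. Thus $(M/S)|L\cong U_{1,3}$ for some independent set $S$ and some set $L$. The relation $(R/S)|L$ says that at most one of three literals is true. Up to negations this is $\MAJ$, a contradiction.

For (ii), among the pinnings of members of $\Gamma$ that are not thin, let $R$ have fewest variables. Let $C$ and $D$ be any two distinct circuits of $R$ with a common literal $\ell$. They have no second common literal, as we could pin it. Suppose that $e\in C$ is a literal whose variable is not in $\var(D)$. By (i), $D$ is the only circuit in $D\cup\{e\}$. So $C-\{e\}$ and $D$ are circuits of $R/\{e\}$. They contain $\ell$ and, as they clash, are distinct. This contradicts minimality. By symmetry, $\var(C)=\var(D)$.

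Fix one such pair. After negating variables, $C=1_X\cup\{\ol z\}$ and $D=0_X\cup\{\ol z\}$, where $|X|\ge2$ by Lemma~\ref{lem:delta}(ii). A third circuit in $C\cup D$ would share a literal with $C$ or $D$, and so would have the same variables. It would then share two literals with one of them, which is impossible. Hence $R|(C\cup D)=E_{|X|}$.
\end{proof}

An ordered pair $(C,D)$ of circuits is \emph{bad} if $D[C]$ is extendable. Two circuits that clash on exactly one variable form a bad pair, since flipping one variable of a circuit makes it extendable.

\begin{lem}\label{lem:tame}
A non-empty relation $R$ is tame if and only if it has no bad pair. If $R$ is a tame $\Delta$-matroid, then it is matroidal. If $R$ is tame and any two distinct circuits with a common literal clash, then $R$ is given by forbidding codes.
\end{lem}

\begin{proof}
First, suppose that $R$ is tame. An incomplete assignment for $X_i$ can always be completed outside $N_i$. So the circuits are obtained by taking a minimal set $I\notin\mathcal I$ and one member of $N_i$ for each $i\in I$. It follows that $D[C]$ is a circuit whenever $C$ and $D$ are.

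Second, suppose that $R$ has no bad pair. For circuits $C$ and $D$, the set $D[C]$ contains a circuit $G$. Since $G[D]\subseteq D$ is not extendable, $\var(G)=\var(D)$. Thus $D[C]$ is itself a circuit.

Let $\mathcal S=\{\var(C):C\text{ is a circuit}\}$, and let $\Omega$ be the set of assignments $\beta$ such that $\beta|_S$ is a circuit for every $S\in\mathcal S$. Passing from any assignment $\beta$ to $\beta[C]$ creates a circuit on $\var(C)$ and keeps a circuit on each $S$ that had one. Hence $\Omega$ is non-empty, it is closed under these operations, and each circuit lies in one of its members.

Say that $S\subseteq V(R)$ \emph{splits} if $\beta[\gamma|_S]\in\Omega$ for all $\beta,\gamma\in\Omega$. Every member of $\mathcal S$ splits. Splitting sets are closed under complement and intersection, because
\[
\beta[\gamma|_{V(R)-S}]=\gamma[\beta|_S]\quad\text{and}\quad
\beta[\gamma|_{S\cap T}]=\beta\bigl[(\beta[\gamma|_T])|_S\bigr].
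\]
Therefore $\Omega=N_1\times\cdots\times N_m$, where $N_i$ is the projection of $\Omega$ onto the atom $X_i$ of the Boolean algebra generated by $\mathcal S$. For $S\in\mathcal S$, put $I_S=\{i:X_i\subseteq S\}$. The circuits with variable set $S$ are exactly the members of $\prod_{i\in I_S}N_i$. No two of them clash on exactly one variable, so $N_i$ is a code for $i\in I_S$. If an atom lies in no member of $\mathcal S$, reset its relation $N_i$ to be empty. Then $R$ is tame, with $\mathcal I$ the family of sets that contain no $I_S$.

Now fix $\beta\in\Omega$. The circuits in $\beta$ are the sets $\beta|_S$ with $S\in\mathcal S$. If $R$ is a $\Delta$-matroid, they are the circuits of $M(\beta)$. Since each $S$ is a union of atoms, the sets $I_S$ also satisfy the circuit axioms, and $R$ is matroidal. If any two distinct circuits with a common literal clash, then the sets $\beta|_S$ are pairwise disjoint. Each $S$ is then an atom, and we may take $\mathcal I=\{\emptyset\}$.
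\end{proof}

\begin{lem}\label{lem:bad}
Let $\Gamma$ be rich, and suppose that $R_0\in\Gamma$ is not tame. Then there are a relation $R$, obtained from $R_0$ by pinning and negating variables, a non-empty set $X$ of variables, and partial assignments $A$ and $B$, with $X$, $\var(A)$ and $\var(B)$ pairwise disjoint, such that
\begin{enumerate}[label={\rm(\roman*)},noitemsep]
\item $1_X\cup A$ and $0_X\cup B$ are circuits of $R$;
\item $\gamma\cup B$ is extendable for each assignment $\gamma\ne0_X$ for $X$;
\item $\gamma\cup A$ is extendable for each non-constant assignment $\gamma$ for $X$.
\end{enumerate}
If $R_0$ is a $\Delta$-matroid, then $\Gamma$ defines $W_k$ for some $k\ge2$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:tame}, we can choose a pinning $R$ of $R_0$ that has a bad pair and as few variables as possible. Pinning a common literal of a bad pair leaves a bad pair. Hence
\begin{equation}\label{eq:min}
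\text{no bad pair of $R$ has a common literal.}
\end{equation}
Let $(C,D)$ be bad and let $X=\var(C)\cap\var(D)$. This set is non-empty because $D[C]\ne D$. After negating variables, $C=1_X\cup A$ and $D=0_X\cup B$, and $D[C]=1_X\cup B$ is extendable. This gives (i). We claim that
\begin{equation}\label{eq:only}
\text{$C$ is the only circuit in $C\cup D$ that meets $1_X$.}
\end{equation}
Let $G$ be another one. As $G\not\subseteq C$, it meets $D$. By \eqref{eq:min}, $D[G]$ contains a circuit $D'$. Since $D[G]$ and $D$ differ only on $X$, we have $D'[C]\subseteq D[C]$, and so $(C,D')$ is bad. By \eqref{eq:min}, $D'\subseteq D[G]-1_X$. This is a proper subset of $D$, a contradiction.

For (ii), note that $\gamma\cup B$ does not contain $C$, because $1_X\cup B$ is extendable. By \eqref{eq:only}, a circuit in $\gamma\cup B$ would be a proper subset of $D$.

Next, let $T=1_X\cup A\cup B$, let $\gamma$ be non-constant, and suppose that $\gamma\cup A\cup B$ contains a circuit $G$. By \eqref{eq:only}, $G$ does not meet $1_X$, so it misses a variable of $X$. By (ii), $G$ meets $A$. By \eqref{eq:min}, $G[C]$ therefore contains a circuit $G'$. We have $G'\subseteq T$ and $G'\ne C$. If $G\subseteq\gamma\cup A$, then $G'\subsetneq C$, which is impossible. This proves (iii).

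Lastly, let $R_0$ be a $\Delta$-matroid. Then $|X|\ge2$ by Lemma~\ref{lem:delta}(ii). A circuit of $M(T)$ other than $C$ would avoid $1_X$ by \eqref{eq:only}, and meet $A$ by (ii). Strong circuit elimination with $C$ would give a circuit other than $C$ that meets $1_X$, contrary to \eqref{eq:only}. So $C$ is the only circuit in $T$. By the previous paragraph, $\gamma\cup A\cup B$ is extendable for every non-constant $\gamma$. By (i) and (ii), there is a literal $e\in A$. Put $S=(A-\{e\})\cup B$. In $R/S$, the assignments $0_X$ and $1_X\cup\{e\}$ are not extendable, whereas $1_X$ and all $\gamma\cup\{e\}$ with $\gamma$ non-constant are. Thus the restriction of $R/S$ to $0_X\cup1_X\cup\{e\}$ is $W_{|X|}$ with $z=\ol e$.
\end{proof}

\subsection{Quantified enforcers}

An enforcer \emph{selects} among clauses $K_1,\ldots,K_r$ if each $K_i$ is one of its induced relations, and each induced relation is implied by some $K_i$. A sentence containing such an enforcer is true if and only if it is true with each $K_i$ in place of the enforcer. A \emph{chooser} selects among $(z_1)$ and $(z_2)$. A \emph{selector} $\operatorname{SEL}(z;z_1,z_2)$ selects among $(z\vee z_1)$ and $(z\vee z_2)$. We speak of $s$-choosers and $s$-selectors if they are $s$-enforcers.

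\begin{lem}\label{lem:choose}
Let $\Gamma$ be rich.
\begin{enumerate}[label={\rm(\roman*)},noitemsep]
\item There is a $2$-chooser. If some relation in $\Gamma$ is not tame, there is a $1$-chooser.
\item If $\Gamma$ defines $\MAJ$ and has an $s$-chooser, then it has an $s$-selector.
\item If $\Gamma$ defines some $W_j$ and some $E_k$, then it has a $1$-selector.
\end{enumerate}
\end{lem}

\begin{proof}
In this proof $u$ is a universal variable, and $\mathbf u,\mathbf u',\mathbf v$ are disjoint tuples of universal variables. Note that $W_j(x,\mathbf u,z)$ selects among $(x)$ and $(\ol x\vee z)$.

(i) The formula $(u\vee z_1)\wedge(\ol u\vee z_2)$ is a 2-chooser. Suppose that some relation is not tame. If all relations in $\Gamma$ are $\Delta$-matroids, Lemma~\ref{lem:bad} provides some $W_j$. Then $W_j(x,\mathbf u,z_1)\wedge W_j(x,\mathbf u',z_2)$, with $x$ existential, is a 1-chooser.

Otherwise Lemma~\ref{lem:fan}(ii) applies. Take $R,X,A,B$ from Lemma~\ref{lem:bad}, and regard the variables of $R$ outside $X$ as existential. If $X=\{u\}$, use $R\wedge(z_1\vee\bigwedge A)\wedge(z_2\vee\bigwedge B)$. It induces $(z_1)$ for $u=1$ and $(z_2)$ for $u=0$.

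If $|X|\ge2$, take two copies $R$ and $R'$ in which $X$ is replaced with $(x,\mathbf u)$ and $(x,\mathbf u')$, respectively. The existential variable $x$ is their only common variable. Let $A'$ and $B'$ be the copies of $A$ and $B$ in $R'$, and add
\[
\Bigl(z_1\vee\bigwedge(B\cup A')\Bigr)\wedge\Bigl(z_2\vee\bigwedge(A\cup B')\Bigr).
\]
Suppose that $\mathbf u$ is all $0$ and $\mathbf u'$ is all $1$. If $z_1=0$, then $R$ excludes $x=0$ and $R'$ excludes $x=1$. If $z_1=1$, then $x=1$ works by parts (ii) and (iii) of Lemma~\ref{lem:bad}. So $(z_1)$ is induced. The opposite assignment induces $(z_2)$ by symmetry. In all other cases, some value of $x$ makes both $(x,\mathbf u)$ and $(x,\mathbf u')$ non-constant, and so the induced relation is implied by $(z_1)$.

(ii) Add a chooser with terminals $w_1,w_2$ to
\[
\MAJ(z,y_1,y_2)\wedge(\ol w_1\vee\ol y_1\vee z_1)\wedge(\ol w_2\vee\ol y_2\vee z_2),
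\]
and make $w_1,w_2,y_1,y_2$ existential. If $(w_i)$ is selected, we may set $w_{3-i}=0$ and $y_{3-i}=1$, and the resulting relation is $(z\vee z_i)$.

(iii) With $x_1$ and $x_2$ existential, take
\[
E_k(x_1,x_2,\mathbf v,z)\wedge W_j(x_1,\mathbf u,z_1)\wedge W_j(\ol x_2,\mathbf u',z_2).
\]
The first constraint holds whenever $z=1$ or $x_1\ne x_2$. If the other two select $(x_1)$ and $(x_2\vee z_2)$, then the induced relation is implied by $(z\vee z_2)$, and equals it when $\mathbf v$ is all $1$. If they select $(\ol x_1\vee z_1)$ and $(\ol x_2)$, then it is implied by $(z\vee z_1)$, and equals it when $\mathbf v$ is all $0$. The two remaining selections allow $x_1\ne x_2$ for all values of the terminals.
\end{proof}

For languages that forbid codes we need one more enforcer. A \emph{tester} for a code $Q$ is a 1-enforcer such that an assignment to its terminals lies in $Q$ if and only if some induced relation omits it.

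\begin{lem}\label{lem:tester}
Suppose that $\Gamma$ defines the complement of a code $N$. Then $N$ has a tester. If some parity quotient $N^\pi$ is not a $\Delta$-matroid, then some code that is not a $\Delta$-matroid has a tester.
\end{lem}

\begin{proof}
An enforcer that defines the complement of $N$ is a tester for $N$. Now suppose that $N^\pi$ is not a $\Delta$-matroid, so that it is non-empty. Call a part of $\pi$ \emph{frozen} if it has two elements and its coordinate is constant on $N^\pi$. Deleting these coordinates from $N^\pi$ gives a code $Q$ that is not a $\Delta$-matroid.

For each part $Y$ that has at least two elements and is not frozen, we construct a 1-enforcer $H_Y$ with terminals $Y\cup\{p_Y\}$. For each value of $p_Y$, it has the following properties.
\begin{enumerate}[label=(\alph*),noitemsep]
\item Some induced relation allows exactly the assignments for $Y$ of parity $p_Y$.
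\item Every induced relation either does so, or allows two assignments for $Y$ that clash on exactly one variable.
\end{enumerate}
A code that contains a parity class is equal to it. So if $|Y|\ge3$, some pinning of the complement of $N$ is a parity class on $Y$. By pinning and chaining, $\Gamma$ defines the equation $\sum_{y\in Y}y=p_Y$, which we take as $H_Y$.

If $|Y|=2$, there are assignments $\alpha$ and $\beta$ for the variables outside $Y$ such that $N/\alpha$ is the odd class and $N/\beta$ is the even class. Choose them to clash on as few variables as possible. In the complement of $N$, pin $\alpha\cap\beta$, and negate variables so that the rest of $\alpha$ is all $0$ and the rest of $\beta$ is all $1$. Let $p_Y$ be one of the variables on which they clash, and make the others universal. Setting these equal to $p_Y$ gives (a). For any other setting, the forbidden assignments for $Y$ do not form a parity class, by the choice of $\alpha$ and $\beta$. So at most one of the four is forbidden, and (b) holds.

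Now take the complement of $N$ together with all the enforcers $H_Y$. In a frozen part $\{y,y'\}$ with constant parity $c$, replace $y'$ with $y$ if $c=0$ and with $\ol y$ if $c=1$. The terminals are the variables $p_Y$ and the variables in parts of size one. The other variables of $N$ are existential and appear at most twice.

If the values of the terminals lie in $Q$, then by (a) the universal variables can force parities that lie in $N^\pi$, and the formula is unsatisfiable. Suppose that they do not lie in $Q$, and fix any values of the universal variables. If some $H_Y$ allows two assignments that clash on exactly one variable, choose allowed assignments for all other parts. One of the two completions avoids the code $N$. Otherwise, by (b), each part ranges over a whole parity class, and some combination avoids $N$ by the definition of $N^\pi$. So we have a tester for $Q$.
\end{proof}

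\subsection{Hardness for $\Delta$-matroids}

The first reduction is a form of the familiar hardness of satisfiability for formulas that read each variable twice; compare~\cite{hunt}.

\begin{proposition}\label{prop:selector}
If $\Gamma$ is rich and has an $s$-selector, then \prob{s} is {\rm co-NP}-hard.
\end{proposition}

\begin{proof}
The enforcer $\operatorname{SEL}(0;z_1,z_2)$ is a chooser. With $w$ existential, $\operatorname{SEL}(z;z_1,w)\wedge\operatorname{SEL}(\ol w;z_2,z_3)$ selects among the three clauses $(z\vee z_i)$.

Let $\psi=K_1\wedge\cdots\wedge K_m$ be an instance of 3-SAT. Two appearances of literals in $\psi$ \emph{conflict} if the literals are complementary. Introduce existential variables $c_j$ for the clauses, $y_o$ for the appearances $o$, and $w_{o,o'}$ for the ordered conflicting pairs. Let $\Phi$ consist of
\begin{enumerate}[noitemsep]
\item a chooser among $(w_{o,o'})$ and $(w_{o',o})$ for each conflicting pair $\{o,o'\}$;
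\item the clause $y_o\vee\bigvee_{o'}\ol{w_{o,o'}}$ for each $o$, where $o'$ ranges over the appearances that conflict with $o$;
\item for each $j$, an enforcer that selects among the clauses $(c_j\vee\ol y_o)$ with $o$ in $K_j$;
\item the clause $(\ol c_1\vee\cdots\vee\ol c_m)$.
\end{enumerate}
This is an instance of \prob{s} of polynomial size. Each way of making the selections leaves a Horn formula, which is unsatisfiable precisely if items 1--3 force every $c_j$ to be true. In turn, $c_j$ is forced precisely if, for the appearance $o$ selected in $K_j$, all clauses $(w_{o,o'})$ are selected. This can be arranged for all $j$ at once if and only if one can pick pairwise non-conflicting appearances, one from each clause. Hence $\Phi$ is false if and only if $\psi$ is satisfiable.
\end{proof}

\begin{proposition}\label{prop:tester}
Let $\Gamma$ be rich and define some $E_k$. Let $\mathcal Q$ be a language of codes, each of which has at least one variable and has a tester. Then unsatisfiability of $\mathcal Q$-formulas with at most $s$ appearances of each variable reduces to \prob{s}.
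\end{proposition}

\begin{proof}
Make the variables of the given formula $\psi$ universal. Replace its $j$-th constraint $Q(\ell_1,\ldots,\ell_r)$ with
\[
\varphi_j=T_Q(x_j,\ell_2,\ldots,\ell_r)\wedge E_k(x_j,\ol{\ell_1},\mathbf v_j,z_j),
\]
where $T_Q$ is a tester for $Q$, the variables $x_j,z_j$ are existential, and $\mathbf v_j$ is a tuple of new universal variables. Add the clause $\bigvee_j\ol z_j$.

Fix an assignment to the variables of $\psi$. Since $Q$ is a code, some value of $x_j$ gives a tuple outside $Q$. So $\varphi_j$ can always be satisfied with $z_j=1$. If the $j$-th constraint is violated, then $x_j=\ell_1$ shows that $\varphi_j$ can always be satisfied with $z_j=0$. Suppose instead that the constraint holds. Setting every entry of $\mathbf v_j$ to $\ol{\ell_1}$ makes $z_j=0$ imply $x_j=\ell_1$, and the universal variables of $T_Q$ can be set to exclude this. Thus the new sentence is false if and only if some assignment satisfies all constraints of $\psi$.
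\end{proof}

\begin{thm}\label{thm:conp}
If $\Gamma$ consists of $\Delta$-matroids and none of {\rm(P1)--(P7)} holds, then \prob{s} is {\rm co-NP}-hard.
\end{thm}

\begin{proof}
The language is rich. If $s=1$, then some relation is not matroidal and hence, by Lemma~\ref{lem:tame}, not tame. So Lemma~\ref{lem:choose}(i) gives an $s$-chooser for every $s$. If $\Gamma$ defines $\MAJ$, the theorem follows from Lemma~\ref{lem:choose}(ii) and Proposition~\ref{prop:selector}.

Assume that $\Gamma$ does not define $\MAJ$. As (P3) fails, it defines some $E_k$ by Lemma~\ref{lem:E}(ii). If some relation is not tame, then $\Gamma$ defines some $W_j$ by Lemma~\ref{lem:bad}, and we apply Lemma~\ref{lem:choose}(iii) and Proposition~\ref{prop:selector}.

So assume that all relations are tame. Then $s\ge2$. By Lemmas~\ref{lem:E}(i) and~\ref{lem:tame}, each relation is given by forbidding codes. Let $\mathcal N$ be the set of non-empty codes that occur. The complement of each is defined by quantifying the variables of the other parts, so each has a tester. As (P4) and (P5) fail, $\mathcal N$ is itself a rich language. For $s\ge3$, combine Proposition~\ref{prop:tester} with Lemma~\ref{lem:fan}(i) for $\mathcal N$. For $s=2$, the failure of (P6) and Lemma~\ref{lem:tester} give a code $Q$ that has a tester and is not a $\Delta$-matroid. Now combine Proposition~\ref{prop:tester} with Lemma~\ref{lem:fan}(ii) for $\mathcal N\cup\{Q\}$.
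\end{proof}

\subsection{Hardness for other languages}

\begin{thm}\label{thm:pi2}
Let $\Gamma$ be a rich language that contains a relation that is not a $\Delta$-matroid. Then \prob{s} is {\rm NP}-hard. It is $\Pi_2^P$-complete if $s\ge2$ or some relation in $\Gamma$ is not tame.
\end{thm}

\begin{proof}
NP-hardness is Lemma~\ref{lem:fan}(ii), and membership in $\Pi_2^P$ is immediate. By~\cite[Theorem~3.4]{docker}, $\forall\exists$~3-SAT is $\Pi_2^P$-complete when each universal variable appears once with each sign and each existential variable appears three times. Take such an instance. Reduce the existential variables to two appearances as in the proof of Lemma~\ref{lem:fan}.

By Lemma~\ref{lem:choose}(i), there is an $s$-chooser. For each universal variable $u$, replace the literal $u$ with $\ol z_1$ and the literal $\ol u$ with $\ol z_2$, where $z_1,z_2$ are new existential variables, and add a chooser on them. If $(z_1)$ is selected, the first literal is false and the second may be made true, exactly as for $u=0$. Likewise, $(z_2)$ corresponds to $u=1$. Expressing the clauses by Lemma~\ref{lem:clauses} gives an equivalent instance of \prob{s}.
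\end{proof}

\section{Restrictions that lower the complexity of \prob{s}}

\subsection{Thin relations}

\begin{proposition}\label{prop:thin}
If every relation in $\Gamma$ is thin, then \prob{\infty} is in {\rm P}.
\end{proposition}

\begin{proof}
We show that Davis--Putnam elimination~\cite{dp} does not enlarge the formula. Give each position of each constraint its own variable, and write each constraint as the conjunction of its prime implicates. Say that two clauses clash on a variable if they contain it with opposite signs. The clauses have the following property.
\begin{itemize}
\item[$(*)$] No literal lies in two clauses, and no two clauses clash on exactly one variable.
\end{itemize}
Indeed, if two prime implicates clashed on exactly one variable, their resolvent would contain a third prime implicate, which would share a literal with one of them.

Negating variables preserves $(*)$. So eliminating an existential variable amounts to identifying two variables $x$ and $x'$, discarding tautologies, and replacing the clauses that contain the merged variable with their non-tautological resolvents. For a variable that appears once, $x'$ is a dummy. Let $K,K',L,L'$ be the clauses that contain $x,x',\ol x,\ol{x'}$, respectively, as far as they exist.

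If $K=L'$ or $K'=L$, that clause is discarded and there is at most one resolvent. There is also at most one if $K=K'$ and $L=L'$. In all other cases, $(*)$ shows that $K$ and $L$ clash on a variable other than $x$ and $x'$, and so do $K'$ and $L'$. Then only the pairs $(K,L')$ and $(K',L)$ can have a resolvent, and neither does if $K=K'$ or $L=L'$. Hence there are at most two resolvents, and two arise only from four distinct clauses.

It follows that the total size does not grow and that no literal lies in two clauses. The number of clashes between a resolvent and an untouched clause is the sum of the corresponding numbers for its two parents, so it is not one. Two resolvents clash at least twice, once through $K,L$ and once through $L',K'$. Thus $(*)$ is preserved.

Once all existential variables are eliminated, substitute the universal literals and constants for their positions. The sentence is true if and only if each clause contains the constant $1$ or two complementary literals.
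\end{proof}

\subsection{Forbidden codes}

A \emph{code formula} is a conjunction of constraints $w$, each of which forbids one code $N_w$, such that each existential variable appears at most twice. Its \emph{graph} is the multigraph whose vertices are the constraints and whose edges are the existential variables that appear twice. We apply graph terminology to the formula itself.

Feder~\cite{feder} gave a polynomial-time algorithm for unquantified code formulas. We use the same basic idea, which is to move a violation through the graph. Our aim is a description of unsatisfiability that is uniform in the universal variables.

\begin{obs}\label{ob:move}
Consider a connected code formula with fixed values of the universal variables. For each constraint $v$, some assignment satisfies all constraints other than $v$. If an existential variable appears exactly once, the formula is satisfiable.
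\end{obs}

\noindent To see this, root a spanning tree at $v$ and work from the leaves upwards, repairing each violated constraint by flipping the edge to its parent. If a variable appears exactly once, take its constraint as $v$ and use the variable to repair $v$ at the end.

Now let $\varphi$ be a connected code formula in which each existential variable appears exactly twice. We absorb negations into the codes. We also subdivide each loop with an equality constraint. This forbids the code $\{01,10\}$, which is admissible in each of (P4)--(P6). A \emph{block} is a bridge or a maximal 2-connected subgraph, where two parallel edges count as a cycle. For a vertex $w$, let $\pi_w$ be the partition of its positions that has one part for each block containing $w$, and a part of size one for each position holding a universal variable or constant. Let $\mathbf u_w$ list the entries in the latter positions. Introduce a variable $p_{w,B}$ for each block $B$ and vertex $w\in B$. The \emph{dual system} of $\varphi$ is
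\begin{align}
\bigl((p_{w,B})_{B\ni w},\,\mathbf u_w\bigr)&\in N_w^{\pi_w} &&\text{for each vertex $w$},\label{eq:vertex}\\
\sum_{w\in B}(1+p_{w,B})&\equiv1\pmod 2 &&\text{for each block $B$}.\label{eq:block}
\end{align}
Equation \eqref{eq:block} is the obstruction in Tseitin's parity formulas~\cite{tseitin}, imposed block by block.

\begin{lem}\label{lem:dual}
For each assignment to the universal variables, $\varphi$ is unsatisfiable if and only if its dual system has a solution.
\end{lem}

\begin{proof}
For an assignment $a$ to the edges, let $a(w,B)$ be its parity on the edges of $B$ at $w$. Then $\sum_{w\in B}a(w,B)\equiv0$ for each block $B$.

First, suppose that $p$ solves the dual system, and let $a$ be arbitrary. By \eqref{eq:block}, each block $B$ has a vertex $w$ with $a(w,B)=p_{w,B}$. If there are $n$ vertices and $b$ blocks, then there are $n+b-1$ pairs $(w,B)$ with $w\in B$, since these are the edges of a tree. So $a(w,B)\ne p_{w,B}$ for at most $n-1$ pairs. Some vertex $w$ therefore has $a(w,B)=p_{w,B}$ for all its blocks. By \eqref{eq:vertex}, $a$ violates $w$.

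Second, suppose that $\varphi$ is unsatisfiable. If an assignment violates only $w$, then flipping an edge $ww'$ repairs $w$ and affects no constraint other than $w$ and $w'$. So the new assignment violates only $w'$. Fix a vertex $v$. By Observation~\ref{ob:move}, some assignment $a$ violates only $v$. For each $w$, flip the edges of a path from $v$ to $w$ to obtain an assignment $a_w$ that violates only $w$. Set $p_{w,B}=a_w(w,B)$.

Any two edges at $w$ in the same block lie on a common cycle. Flipping this cycle again gives an assignment that violates only $w$, and at $w$ it changes just those two edges. By repeating this, we reach every assignment to the edges at $w$ that has the parities $p_{w,B}$. This proves \eqref{eq:vertex}.

For a block $B$, let $r$ be its vertex nearest to $v$. A path from $v$ to $r$ uses no edge of $B$, whereas a path from $v$ to any other vertex of $B$ ends with an edge of $B$. Hence $p_{r,B}=a(r,B)$, and $p_{w,B}\equiv1+a(w,B)$ for all other $w\in B$. Summing gives \eqref{eq:block}.
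\end{proof}

A $\Delta$-matroid is \emph{even} if all its members have the same parity. Kazda et al.~\cite{kkr} proved that satisfiability is in P if each constraint is an even $\Delta$-matroid, given as a list of tuples, and each variable lies in exactly two constraints.

\begin{proposition}\label{prop:codes}
If {\rm(P4)}, {\rm(P5)} or {\rm(P6)} holds, then \prob{s} is in {\rm P}.
\end{proposition}

\begin{proof}
Write the instance as a code formula. By Observation~\ref{ob:move}, we may discard each component in which some existential variable appears once. By Lemma~\ref{lem:dual}, the sentence is false if and only if the dual system of some remaining component is solvable, with the universal variables now treated as unknowns. The relations in \eqref{eq:vertex} have bounded arity and can be computed. We may assume that they are non-empty.

Under (P4), the dual system is linear by Observation~\ref{ob:quotient}.

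Under (P5), the conditions \eqref{eq:vertex} are bijunctive, and so is \eqref{eq:block} for a bridge. In any other block $B$, each vertex $w$ has two edges $e$ and $f$. We claim that $p_{w,B}$ is constant on $N_w^{\pi_w}$. If not, there are $a,b\in N_w$ that clash on $e$ and agree on $f$, and such that $a\oplus\{e,f\}\in N_w$. Bijunctive relations are closed under coordinatewise majority, and the majority of these three assignments is $a\oplus\{e\}$. This is impossible in a code. So \eqref{eq:block} can be checked directly for $B$, and what remains is an instance of 2-SAT.

Under (P6), each unknown appears at most twice in the dual system. A code that is a $\Delta$-matroid is even, since the exchange axiom leads from any member to any other by flipping two variables at a time. Hence the conditions \eqref{eq:vertex} are even $\Delta$-matroids, also after constants are substituted. Split each equation \eqref{eq:block} into a chain of equations with at most three unknowns. These are even $\Delta$-matroids too. Separate two appearances of an unknown in one constraint with an equality. Lastly, take two copies of the system that share exactly the unknowns that appear once. The result is equisatisfiable, and the algorithm of~\cite{kkr} applies.
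\end{proof}

\subsection{One appearance of each universal variable}

\begin{proposition}\label{prop:one}
The problem \prob{1} is in {\rm NP} if every relation in $\Gamma$ is tame, and in {\rm P} if every relation in $\Gamma$ is matroidal.
\end{proposition}

\begin{proof}
Split each constraint into \emph{pieces}, one for each part $X_i$, where the piece forbids $N_i$. The pieces form a code formula. Call a set of pieces \emph{tolerable} if, within each original constraint, its indices form a member of the corresponding family $\mathcal I$. An assignment satisfies the instance precisely if it violates a tolerable set of pieces.

Fix values of the universal variables. Every assignment violates a piece in each unsatisfiable component of the code formula. By Observation~\ref{ob:move}, any single piece of such a component can be the only violated one. So the original formula is satisfiable if and only if some tolerable set consists of one piece from each unsatisfiable component.

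Call a component \emph{vulnerable} if some assignment to its universal variables makes it unsatisfiable. As $s=1$, no two components share a universal variable, so all vulnerable components can be made unsatisfiable at once. Hence the sentence is true if and only if some tolerable set consists of one piece from each vulnerable component.

Vulnerability can be decided in polynomial time by Observation~\ref{ob:move} and Lemma~\ref{lem:dual}. For $s=1$, the conditions of the dual system share only the unknowns $p_{w,B}$, and these are the edges of a tree. We work from its leaves to its root and record the feasible values of each edge. Each step handles one relation of bounded arity or one linear equation.

A suitable tolerable set is therefore a certificate that can be checked in polynomial time. If all relations are matroidal, the tolerable sets are the independent sets of a direct sum of matroids. A suitable set can then be sought by matroid intersection~\cite{edmonds} with the partition matroid given by the vulnerable components.
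\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Quantified formulas with constants over a bijunctive or an affine language can be evaluated in polynomial time; see~\cite[Theorem~14]{hem}. This covers (P1) and (P2). Propositions~\ref{prop:thin}--\ref{prop:one} cover (P3)--(P7). Statement (H1) is Theorem~\ref{thm:conp}. Statements (H2) and (H3) follow from Theorem~\ref{thm:pi2} and Proposition~\ref{prop:one}.
\end{proof}

We finish with two corollaries. A relation is \emph{symmetric} if membership depends only on the number of true variables.

\begin{cor}\label{cor:sym}
If every relation in $\Gamma$ is symmetric, then \prob{s} is {\rm co-NP}-complete in case {\rm(H1)}. Hence, for symmetric relations, the problem is in {\rm P} or is complete for {\rm NP}, {\rm co-NP} or $\Pi_2^P$.
\end{cor}

\begin{proof}
In a symmetric $\Delta$-matroid, consecutive permitted numbers of true variables differ by at most two. Cornu\'ejols~\cite{cornuejols} gave a polynomial-time algorithm that decides whether a graph has a spanning subgraph whose degrees lie in prescribed sets of this kind. Once the universal variables are fixed, our instance has this form. Constraints are vertices. A variable that appears twice is a path whose inner vertices permit the degrees $\{0,2\}$ for equality or $\{1\}$ for negation. A variable that appears once leads to a vertex that permits $\{0,1\}$. So a falsifying assignment to the universal variables can be verified in polynomial time.
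\end{proof}

\begin{cor}
The languages in Table~\ref{tab} have the complexities shown there.
\end{cor}

\begin{proof}
If a relation is given by forbidding codes, its circuits are exactly the members of these codes. So the non-empty codes are determined by the relation.

The first row satisfies (P4). The second forbids the code $\{100,010,001\}$, which is neither affine nor bijunctive. Its parity quotients are the code itself, single tuples and the empty relation, so (P6) holds for $s\le2$. The third row is matroidal, but $\MAJ$ is not given by forbidding codes. The relation in the fourth row has the bad pair $(\{\ol x,\ol y,\ol z\},\{x,y\})$. These four rows consist of symmetric $\Delta$-matroids. The fifth row is tame, but $x\vee(y\wedge z)$ is neither matroidal nor a $\Delta$-matroid, since its two circuits violate circuit elimination. In the last row, the circuits $\{x,\ol y\}$ and $\{y,\ol z\}$ of ``all equal'' clash on exactly one variable, so this relation is neither tame nor a $\Delta$-matroid. Rows two to six fail (P1)--(P3) by inspection. Now apply Theorem~\ref{thm:main} and Corollary~\ref{cor:sym}.
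\end{proof}

\end{document}
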